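\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Dr}{\ensuremath{\mathrm{Datalog}^r}}
\newcommand{\PT}[1]{\ensuremath{\mathrm{PTIME[#1]}}}
\begin{document}
\title{Revised Datalog on problems with closure properties:\\ a classification by excluded minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revised Datalog and excluded minors}
\institute{}
\maketitle

\begin{abstract}
Revised Datalog, which is equivalent to LFP, misses some PTIME problems that are closed under extensions or homomorphisms. We determine the minor-closed classes on which this happens, with problems ranging over all finite relational vocabularies. On the finite structures whose Gaifman graphs exclude a graph $H$ as a minor, revised Datalog defines every homomorphism-closed PTIME problem iff $H$ has no cycle of length at least four. It defines every PTIME problem of finite-variable infinitary logic iff $H$ is a forest, and every extension-closed PTIME problem iff $H$ is a disjoint union of paths. The classification extends to all classes closed under topological minors.
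\end{abstract}

\section{Introduction}
Datalog programs run in polynomial time, and their syntax forces closure properties on the problems they define. A program with negated input relations defines a problem closed under extensions, and a positive program defines one closed under homomorphisms. The converses fail on finite structures. Afrati, Cosmadakis and Yannakakis found extension-closed PTIME problems outside Datalog~\cite{acy}. Dawar and Kreutzer found a homomorphism-closed problem that belongs to least fixpoint logic (LFP) but not to positive Datalog~\cite{dk}.

Revised Datalog (\Dr) allows universally quantified intensional atoms in rule bodies, which gives it the power of LFP. Feng proved that even this language misses an extension-closed PTIME problem~\cite{feng}. The proof builds on Lindell's analysis of perfect binary trees~\cite{lindell}. Such a tree has exponentially many nodes in terms of its height, but only polynomially many orbits of $k$-tuples, and a fixpoint computation can be simulated on the orbits. Dawar, Lindell and Weinstein used the same trees to separate LFP from the PTIME problems of the finite-variable infinitary logic $L^\omega_{\infty\omega}$~\cite{dlw}.

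The homomorphism-closed case is left open in~\cite{feng}. Over all finite structures it is settled by a theorem of Atserias, Bulatov and Dawar: unsolvability of linear equations over a finite field is not definable even with counting~\cite{abd}. That theorem does not tell us what happens on structures of bounded treewidth or on graphs with an excluded minor, where fixpoint logic with counting captures PTIME~\cite{gm,grohe-minors}. Pebble games give no lower bound on bounded treewidth either, because there the structures that they cannot distinguish are homomorphically equivalent.

In this paper we ask whether the binary trees are necessary. \emph{Which shapes must the inputs be able to take before \Dr\ misses a closed PTIME problem?} We answer this for every class of Gaifman graphs that is closed under topological minors, with problems ranging over all finite relational vocabularies. The answer is Theorem~\ref{thm-main}, summarized in Fig.~\ref{fig-summary}. For problems in $L^\omega_{\infty\omega}$, binary trees are the only obstruction. For homomorphism-closed problems they are no obstruction, and the only one is a binary tree of triangles. For example, \Dr\ defines every homomorphism-closed PTIME problem on forests, on bounded pathwidth and on bounded feedback vertex number, but not on structures whose Gaifman graphs are outerplanar of maximum degree three.

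\begin{figure}
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|l|l}
PTIME problems that are & Minor to be excluded & Obstruction\\ \hline
closed under homomorphisms & a graph with no cycle of length $\geq 4$ & triangle trees\\
definable in $L^\omega_{\infty\omega}$ & a forest & perfect binary trees\\
closed under extensions & a path & paths
\end{tabular}
\caption{\label{fig-summary}Let $\mathcal C$ be closed under topological minors. \Dr\ defines all problems of a row on the structures with Gaifman graph in $\mathcal C$ iff $\mathcal C$ excludes a minor of the stated kind.}
\end{figure}

The main contributions are the first row and the positive half of the second. The negative half of the second row adapts~\cite{lindell,dlw,feng}. The third row is an easy consequence of Ding's well-quasi-ordering argument~\cite{ding} and a pebble game, and is included for comparison.

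For the positive results we follow the strategy by which Otto captured two-variable PTIME and bisimulation-invariant PTIME~\cite{otto-book,otto-bisim}: from the table of $k$-variable types of the input, we rebuild an equivalent structure in polynomial time. This is impossible in general. For $k\geq3$, the size of the smallest structure with given $k$-variable types has no computable bound in terms of their number~\cite{grohe-large}. We obtain polynomial bounds from the excluded minors. The main one says that a core without a given triangle tree as a minor has size polynomial in its number of orbits of $K$-tuples, for a suitable constant $K$. Fig.~\ref{fig-idea} shows how it is used.

\begin{figure}
\[
\A\ \xrightarrow{\ \text{LFP}\ }\ \text{types of }\A
\ \xrightarrow{\ \text{Lemma~\ref{lem-orbits}}\ }\ \text{orbits of the core}
\ \xrightarrow{\ \text{Propositions~\ref{prop-rebuild} and~\ref{prop-size}}\ }\ \text{a copy of the core}
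\]
\caption{\label{fig-idea}The definability proof for homomorphism-closed problems. The last two steps take time polynomial in the number of types.}
\end{figure}

Section~\ref{sec-pre} fixes notation and collects known facts. Section~\ref{sec-main} introduces characteristic structures for arbitrary inputs, shows how to rebuild a structure from them, and bounds the size of cores. It ends with the definability and nondefinability results. Section~\ref{sec-concl} lists some remaining questions.

\section{Preliminaries}\label{sec-pre}
Vocabularies are finite and relational, with positive arities. Structures are finite and nonempty. We write $A$ for the domain of $\A$, and $\A[X]$ for the substructure induced on $X$. A structure is an \emph{extension} of each of its induced substructures. A \emph{core} is a structure all of whose endomorphisms are automorphisms. Every $\A$ has a retraction onto an induced substructure that is a core. This substructure is unique up to isomorphism and is called the core of $\A$.

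A \emph{problem} is an isomorphism-closed class of structures of one vocabulary. As in~\cite{feng}, \PT{H} and \PT{E} consist of the PTIME problems that are preserved under homomorphisms and under extensions, respectively. We write \PT{V} for the PTIME problems definable in $L^\omega_{\infty\omega}=\bigcup_m L^m_{\infty\omega}$.

The \emph{Gaifman graph} $G(\A)$ joins two distinct elements if they occur together in a tuple of some relation. Graph notions applied to $\A$ refer to $G(\A)$. A problem is \emph{definable on} a class of structures if some \Dr\ sentence agrees with it on the members of the class that have its vocabulary. It is definable on a class $\mathcal C$ of graphs if it is definable on $\{\A\mid G(\A)\in\mathcal C\}$.

A \Dr\ rule is a Datalog rule whose body may contain negated extensional atoms, inequalities, and formulas $\forall\bar y\,R\bar y\bar z$ with $R$ intensional. We use the language only through the following fact.

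\begin{proposition}[see~\cite{feng}]
\Dr\ and $\mathrm{LFP}$ define the same queries on finite structures.
\end{proposition}

We write $\A\equiv_m\B$ if Duplicator wins the $m$-pebble game on $\A$ and $\B$. Equivalently, the two structures satisfy the same $L^m_{\infty\omega}$ sentences. Every LFP sentence is invariant under $\equiv_m$ for some $m$~\cite{ef}. We say that $\A\equiv_m\B$ \emph{over} $U\subseteq A\cap B$ if Duplicator wins when the elements of $U$ are named by constants.

In the \emph{existential} pebble game, Spoiler plays only in the first structure and Duplicator has to maintain a partial homomorphism. We write $(\A,\bar a)\to_w(\B,\bar b)$ if she wins this game with $w+1$ pebbles, the entries of $\bar a$ and $\bar b$ being named by constants. The relation $\to_w$ is transitive, and it holds whenever a homomorphism maps $\bar a$ to $\bar b$.

\begin{proposition}[\cite{kv,dkv}]\label{prop-game}
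For a fixed vocabulary, fixed $w$ and tuples of fixed length, the relation $(\A,\bar a)\to_w(\A,\bar b)$ is $\mathrm{LFP}$-definable. If $\A$ has treewidth at most $w$ and $(\A,\bar a)\to_w(\B,\bar b)$, then some homomorphism from $\A$ to $\B$ maps $\bar a$ to $\bar b$.
\end{proposition}

A set $C$ of vertices of a graph $G$ is \emph{connected} if it is nonempty and $G[C]$ is connected. Its \emph{boundary} $\partial C$ consists of the vertices outside $C$ with a neighbour in $C$. A \emph{name} of a connected set $C$ is a tuple $\bar s v$, where $\bar s$ lists $\partial C$ without repetitions and $v\in C$. The name determines $C$, which is the component of $G-\bar s$ containing $v$. A class \emph{excludes} $H$ if $H$ is not a minor of any of its members.

\begin{proposition}\label{prop-graphs}
The following hold for finite graphs.
\begin{description}
\item[(a)] A class that excludes a forest has bounded pathwidth~\cite{rs1}. A class that excludes a planar graph has bounded treewidth~\cite{rs5}.
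\item[(b)] A minor of maximum degree at most three is also a topological minor~\cite{diestel}.
\item[(c)] Let $x_1,x_2,x_3$ be distinct vertices of $G$. Either there are three disjoint, pairwise adjacent connected sets containing $x_1,x_2,x_3$, respectively, or there is a vertex $z$, possibly one of the $x_i$, such that no component of $G-z$ contains two of the $x_i$ (\cite{wl}; see also~\cite[Lemma~1]{fw}).
\end{description}
\end{proposition}

\section{\texorpdfstring{\Dr}{Revised Datalog} on classes with excluded minors}\label{sec-main}
\subsection{Invariant relations and characteristic structures}
In~\cite{lindell,feng}, a fixpoint computation on a tree is simulated on a small structure that describes the orbits of tuples. We need the same device both for orbits and for types. For $\bar a=(a_1,\dots,a_j)$ and a map $\pi:\{1,\dots,i\}\to\{1,\dots,j\}$, the tuple $\bar a^\pi=(a_{\pi(1)},\dots,a_{\pi(i)})$ is called a \emph{projection} of $\bar a$.

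\begin{definition}\label{def-class}
A \emph{$k$-classification} of $\A$ is an equivalence relation $\sim$ on the tuples of length at most $k$, including the empty tuple, such that $\bar a\sim\bar b$ implies:
\begin{description}
\item[(1)] $\bar a$ and $\bar b$ have the same length and satisfy the same atomic formulas;
\item[(2)] $\bar a^\pi\sim\bar b^\pi$ for all projections of length at most $k$;
\item[(3)] if $|\bar a|<k$, then for every $c$ there is a $d$ with $\bar ac\sim\bar bd$.
\end{description}
Its \emph{characteristic structure} has the classes $[\bar a]$ as elements. It records their lengths, their atomic types and the maps $[\bar a]\mapsto[\bar a^\pi]$.
\end{definition}

The orbits of any group of automorphisms form a $k$-classification. For the full automorphism group we denote the characteristic structure by $O_k(\A)$. The $L^k_{\infty\omega}$-types form another $k$-classification, whose characteristic structure we denote by $I_k(\A)$. We always take $k$ to be at least the maximal arity of the vocabulary.

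\begin{lemma}\label{lem-eval}
Let $\varphi(\bar x)$ be an $\mathrm{LFP}$ formula and $k$ a sufficiently large constant. For every $k$-classification of a structure, the relation defined by $\varphi$ is a union of classes. These classes can be computed from the characteristic structure in polynomial time.
\end{lemma}
\begin{proof}
By enlarging the arities of the fixpoint variables, we may assume that fixpoints have no first-order parameters. Let $k$ bound all arities and the number of variables. Call a relation \emph{invariant} if it is a union of classes, and store it as a list of classes.

Atomic relations are invariant by (1). Invariance is preserved by Boolean operations, by substitution of variables because of (2), and by quantification because of (3). Each operation can be carried out on the lists by means of the projection maps. Hence all stages of a fixpoint iteration are invariant, and the number of strict increases is at most the number of classes. The lemma follows by induction on $\varphi$.\qed
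\end{proof}

In the other direction, LFP defines a linear order on the $L^k_{\infty\omega}$-types, so the Immerman--Vardi theorem applies to $I_k(\A)$. This gives the following known fact.

\begin{proposition}[\cite{av,dlw,otto-book}]\label{prop-av}
Let $Q$ be a problem, $\mathcal S$ a class of structures of the same vocabulary, and $k$ a constant. Suppose that an algorithm, given $I_k(\A)$ for any $\A\in\mathcal S$, decides whether $\A\in Q$ in time polynomial in $|I_k(\A)|$. Then $Q$ is definable on $\mathcal S$.
\end{proposition}

\subsection{Rebuilding a structure from its characteristic structure}
A linear order on the vertices of a graph $G$ determines an \emph{elimination forest}, whose nodes are connected sets. The roots are the components of $G$. The children of a node $C$ are the components of $G[C]-v_C$, where $v_C$ is the first vertex of $C$. Incomparable nodes are disjoint and nonadjacent. Every vertex of $\partial C$ is $v_{C'}$ for a proper ancestor $C'$ of $C$, and therefore precedes $v_C$. The next lemma is a form of standard facts about elimination orders.

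\begin{lemma}\label{lem-forest}
If $G$ has treewidth at most $w$, then it has an elimination forest with $|\partial C|\leq w$ for all nodes $C$. If $G$ has pathwidth at most $w$, then there is such a forest whose nodes have levels in $\{0,\dots,w\}$, so that no child has a greater level than its parent and each node has at most one child of its own level.
\end{lemma}
\begin{proof}
Take a rooted tree decomposition of width at most $w$. Order the vertices by the depth of their topmost bags, breaking ties arbitrarily. The bags that meet a node $C$ form a subtree, and its top $B$ is the topmost bag of $v_C$. A vertex $u\in\partial C$ occurs in this subtree, and its topmost bag is no deeper than $B$. Hence $\partial C\subseteq B\setminus\{v_C\}$.

For a path decomposition $B_1,B_2,\dots$ rooted at $B_1$, let the level of $C$ be $\max_i|B_i\cap C|-1$. Suppose that two children $D\neq D'$ have the level of $C$. Then there are $i,j$ with $\emptyset\neq B_i\cap C\subseteq D$ and $\emptyset\neq B_j\cap C\subseteq D'$, say with $i<j$. The connected set $D'\cup\{v_C\}$ meets $B_j$, and $v_C$ lies in a bag of index at most $i$. So this set meets $B_i$, which contradicts $B_i\cap C\subseteq D$.\qed
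\end{proof}

We now work with separators and components, as Grohe and Mari\~no do in the presence of counting~\cite{gm}. Without counting, we can only determine the multiplicity of a component up to a threshold, and we have to control the size of the output.

\begin{proposition}\label{prop-rebuild}
Fix a vocabulary and $w,m\geq1$. For every sufficiently large $K$ there is an algorithm with the following behaviour. Its input is the characteristic structure of a $K$-classification, with $N$ classes, of a structure $\A$ of treewidth at most $w$. It outputs a copy of an induced substructure $\A'$ with $\A'\equiv_m\A$, in time polynomial in $N+|A'|$. Moreover,
\begin{description}
\item[(a)] if $\A$ has pathwidth at most $w$, then $|A'|\leq(2mN^2)^{w+2}$;
\item[(b)] if $\A$ is a core and $m>w$, then $\A'=\A$.
\end{description}
\end{proposition}
\begin{proof}
Let $G=G(\A)$. A \emph{position} is either the empty tuple or a name $\bar sv$ of a connected set $C$ with $|\partial C|\leq w$. The \emph{parts} of the empty tuple are the components of $G$, and the parts of $\bar sv$ are the components of $G[C]-v$. In both cases a part of $\bar u$ is a component of $G-\bar u$. The following are LFP-definable:
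\begin{itemize}
\item $\bar u$ is a position, and $d,e$ lie in the same part of $\bar u$;
\item the $i$-th entry of $\bar u$ is in the boundary of the part containing $d$;
\item the set named by $\bar u'$ is properly contained in the set named by $\bar u$.
\end{itemize}
Let $K\geq2w+m+2$ be large enough for Lemma~\ref{lem-eval} to apply to these formulas.

\smallskip\noindent\textbf{Profiles.}
The \emph{profile} of a part $D$ of $\bar u$ is the set $\{[\bar ud]\mid d\in D\}$. Suppose that $d\in D$ and $\bar ud\sim\bar u'd'$. For each $e\in D$ there is an $e'$ with $\bar ude\sim\bar u'd'e'$. Then $e'$ lies in the same part of $\bar u'$ as $d'$, and $\bar ue\sim\bar u'e'$. By symmetry, the parts containing $d$ and $d'$ have the same profile. Thus distinct profiles are disjoint, and there are at most $N$ of them. They can be computed by projecting the classes $[\bar ude]$ in which $d,e$ lie in the same part.

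Let $t=[\bar u]$, and let $\mu(t,P)$ be the minimum of $m$ and the number of parts of $\bar u$ with profile $P$. By Definition~\ref{def-class}(3), for $1\leq j\leq m$ there are at least $j$ such parts iff there is a class $[\bar u'd_1\cdots d_j]$ such that $[\bar u']=t$, all $[\bar u'd_i]$ belong to $P$, and the $d_i$ lie in distinct parts. So $\mu(t,P)$ depends only on $t$ and $P$, and is computable in polynomial time.

Let $p=[\bar ud]$, where $d$ lies in a part $D$. The class $p$ determines which entries of $\bar u$ form $\partial D$. Let $\bar s$ be this subtuple, and put $p^\downarrow=[\bar sd]$. We call $p$ \emph{admissible} if $|\bar s|\leq w$. In that case $\bar sd$ is a position naming $D$.

\smallskip\noindent\textbf{Plans.}
A \emph{plan} is a finite rooted tree whose nodes and edges are labelled by classes, subject to the following rules.
\begin{itemize}
\item The root is labelled by the class of the empty tuple.
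\item For each profile $P$, a node labelled $t$ has exactly $\mu(t,P)$ outgoing edges labelled by admissible members of $P$, with repetitions allowed. It has no other outgoing edges.
\item An edge labelled $p$ leads to a node labelled $p^\downarrow$.
\end{itemize}
The forest of Lemma~\ref{lem-forest} yields a plan. Add a root with the empty position and proceed downwards. At a node with position $\bar u$, keep $\mu([\bar u],P)$ children of each profile $P$. Label the edge to a kept child $D$ by $[\bar uv_D]$, and give $D$ the position $\bar sv_D$, where $\bar s$ is the subtuple of $\bar u$ listing $\partial D$.

The least size $c(t)$ of a tree with root label $t$ that obeys the last two rules satisfies
\[
c(t)=1+\sum_{P:\,\mu(t,P)>0}\mu(t,P)\cdot\min\{c(p^\downarrow)\mid p\in P\text{ admissible}\},
\]
where $\min\emptyset=\infty$. A smallest tree repeats no node label along a branch. Hence $N$ rounds of iteration, starting from $\infty$, compute $c$. All finite values that occur are at most $(mN+1)^N$, so they have polynomially many bits. The algorithm can therefore write down a smallest plan in time polynomial in $N$ and the size of that plan.

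\smallskip\noindent\textbf{The substructure.}
Every plan can be realized in $\A$ from the root downwards. Suppose that a node labelled $t$ is realized by a position $\bar u\in t$. Assign distinct parts of $\bar u$ to its outgoing edges, so that the label of each edge belongs to the profile of its part. For an edge with label $p$ and part $D$, choose $d\in D$ with $[\bar ud]=p$. Realize the child by the position $\bar sd$ naming $D$, and call $d$ the vertex of the child. These vertices are distinct. Let $\A'$ be the substructure induced on them.

Vertices of incomparable nodes are nonadjacent, so every tuple in a relation of $\A'$ lies on one branch. If its deepest entry is $d$, with position $\bar sd$, then all its entries other than $d$ occur in $\bar s$. The edge labels tell us which ancestors supply the entries of $\bar s$, and the node label gives the atomic type of $\bar sd$. So a copy of $\A'$ can be read off the plan. The algorithm outputs this copy for a smallest plan.

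\smallskip\noindent\textbf{Equivalence.}
Let $U$ be the set of entries of a position $\bar u$. If two parts $D,D'$ of $\bar u$ have the same profile, then $\A[U\cup D]\equiv_m\A[U\cup D']$ over $U$. Indeed, Duplicator picks $d\in D$ and $d'\in D'$ with $\bar ud\sim\bar ud'$, and maintains $\bar ud\bar e\sim\bar ud'\bar e'$ for the pebbled tuples $\bar e,\bar e'$. This condition ensures that $e_i\in D$ iff $e'_i\in D'$.

We show by induction from the leaves that every set $C$ named in the realization satisfies
\[
\A[\partial C\cup C]\equiv_m\A[\partial C\cup(C\cap A')]\quad\text{over }\partial C.
\]
Let $\bar u$ be the position naming $C$. The left side is the union of $\A[U]$ and the summands $\A[U\cup D]$, where $D$ ranges over the parts of $\bar u$. The right side is the union of $\A[U]$ and the summands $\A[U\cup(D\cap A')]$ for the assigned parts. No tuple of a relation meets two parts.

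By induction, the two summands for an assigned part $D$ are $\equiv_m$-equivalent over $U$, since $U\setminus\partial D$ has no neighbour in $D$. Thus all summands with a given profile, on either side, are equivalent over $U$. Their numbers on the two sides are equal, or both at least $m$. Duplicator keeps the pebbled summands matched in pairs of the same profile and follows a winning strategy in each pair. When a pebble is lifted, at most $m-1$ pairs remain occupied, so a fresh partner is available whenever she needs one. This proves the induction step. The same argument at the root gives $\A\equiv_m\A'$.

\smallskip\noindent\textbf{Size.}
For (a), it suffices to bound the plan obtained from the forest with levels in Lemma~\ref{lem-forest}. We first show that no node label repeats along a branch. Otherwise there are $\bar u\sim\bar u'$ such that $\bar u'$ names a proper subset of the set named by $\bar u$. Choose $\bar x\sim\bar u$ naming a set of least size. There is an $\bar x'$ with $\bar x\bar x'\sim\bar u\bar u'$. Then $\bar x'\sim\bar u$ names a smaller set, a contradiction.

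So branches have at most $N$ nodes, and every node has at most $mN$ children. Let $s_j$ be the largest size of a subtree whose root has level at most $j$, with $s_j=0$ if there is none. In any subtree, the nodes that have the level of its root form a path. Hence $s_j\leq N(1+mNs_{j-1})$, which gives $s_j\leq(2mN^2)^{j+1}$. Thus $|A'|\leq mNs_w\leq(2mN^2)^{w+2}$.

For (b), $\A\equiv_m\A'$ implies $\A\to_w\A'$. By Proposition~\ref{prop-game} there is a homomorphism from $\A$ to $\A'$. Since $\A$ is a core, $\A'=\A$.\qed
\end{proof}

\subsection{Triangle trees and the size of cores}
\begin{definition}
A \emph{triangular cactus} is a graph, not necessarily connected, with no cycle of length at least four. The \emph{triangle tree} $\Delta_h$ has two adjacent vertices $a_x,b_x$ for every binary word $x$ of length at most $h$, and a triangle on $\{b_x,a_{x0},a_{x1}\}$ whenever $|x|<h$.
\end{definition}

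Every $\Delta_h$ is an outerplanar triangular cactus of maximum degree at most three; see Fig.~\ref{fig-triangle}.

\begin{figure}
\centering
\begin{tikzpicture}[font=\footnotesize]
\draw (0,3)--(0,2.4)--(-1.5,1.8)--(1.5,1.8)--(0,2.4);
\fill (0,3) circle (1.6pt);
\fill (0,2.4) circle (1.6pt);
\foreach \x in {-1.5,1.5}{
  \begin{scope}[xshift=\x cm]
  \draw (0,1.8)--(0,1.2)--(-0.7,0.6)--(0.7,0.6)--(0,1.2);
  \fill (0,1.8) circle (1.6pt);
  \fill (0,1.2) circle (1.6pt);
  \foreach \y in {-0.7,0.7}{
    \draw (\y,0.6)--(\y,0);
    \fill (\y,0.6) circle (1.6pt);
    \fill (\y,0) circle (1.6pt);}
  \end{scope}}
\node[right] at (0,3) {$a_\varepsilon$};
\node[right] at (0,2.55) {$b_\varepsilon$};
\node[left] at (-1.5,1.8) {$a_0$};
\node[right] at (1.5,1.8) {$a_1$};
\node[left] at (-1.5,1.3) {$b_0$};
\node[right] at (1.5,1.3) {$b_1$};
\end{tikzpicture}
\caption{\label{fig-triangle}The triangle tree $\Delta_2$.}
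\end{figure}

\begin{definition}
Every connected set of vertices has \emph{rank} at least $0$. A connected set has rank at least $j+1$ if it contains three disjoint, pairwise adjacent connected sets of rank at least $j$.
\end{definition}

Passing to a connected superset does not decrease the rank. So we may assume that the three sets partition the given set, by adding the remaining vertices one at a time to adjacent sets.

\begin{lemma}\label{lem-rank}
Every triangular cactus is a minor of some $\Delta_h$. A graph with a connected set of rank at least $2h+1$ has $\Delta_h$ as a minor.
\end{lemma}
\begin{proof}
The blocks of a triangular cactus $H$ have at most three vertices. By adding vertices and edges, we may assume that $H$ is connected and that each of its edges lies in a triangle. We show by induction that, for any vertex $r$ and all large $h$, the graph $H$ is a minor of $\Delta_h$ with $a_\varepsilon$ in the branch set of $r$. This is clear for a single vertex. Otherwise, delete the edges of a triangle $\{r,u,u'\}$. Three smaller graphs of the same kind remain, with roots $r,u,u'$. Place them in the triangle trees that start at $a_0,a_{10},a_{11}$, respectively. Then add $a_\varepsilon,b_\varepsilon,a_1,b_1$ to the branch set of $r$.

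For the second claim, let $X$ have rank at least $2h+1$ and let $x,y\in X$. We find $\Delta_h$ as a minor inside $X$, with $x$ and $y$ in the branch set of $a_\varepsilon$. Partition $X$ into pairwise adjacent connected sets $X_1,X_2,X_3$ of rank at least $2h$, numbered so that $x,y\in X_1\cup X_2$. The branch set of $a_\varepsilon$ is $X_1\cup X_2$. If $h=0$, that of $b_\varepsilon$ is $X_3$.

If $h>0$, partition $X_3$ into pairwise adjacent connected sets $Y_0,Y_1,Y_2$ of rank at least $2h-1$, with $Y_2$ adjacent to $X_1\cup X_2$. The branch set of $b_\varepsilon$ is $Y_2$. Choose one edge between each two of the $Y_i$. Apply the induction hypothesis to $Y_0$ and to $Y_1$, in each case with the two ends of chosen edges that lie in it.\qed
\end{proof}

\begin{lemma}\label{lem-fold}
Let $F$ be a connected set in a core. If an automorphism $\gamma$ fixes $\partial F$ pointwise, then $\gamma(F)=F$.
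\end{lemma}
\begin{proof}
Both $F$ and $\gamma(F)$ are components of the Gaifman graph without $\partial F$, so they are equal or disjoint. Let $f$ agree with $\gamma$ on $F$ and with the identity elsewhere. A tuple of a relation that meets $F$ lies in $F\cup\partial F$, where $f$ agrees with $\gamma$. Hence $f$ is an endomorphism. If $\gamma(F)\neq F$, its image would miss $F$, which is impossible in a core.\qed
\end{proof}

\begin{proposition}\label{prop-size}
For every $h$ there is a $K$ such that every core $\A$ without a $\Delta_h$ minor satisfies $|A|\leq|O_K(\A)|^{10h+6}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop-graphs}(a), the treewidth of $G=G(\A)$ is at most some $w$ that depends only on $h$. Put $\rho=2h+1$, $K=3\rho w+2$ and $n=|O_K(\A)|$. Note that $n\geq2$. We prove the following statement by induction on $j\leq\rho$:
\begin{equation}\label{eq-size}
\text{if $D$ is connected, has rank less than $j$, and $|\partial D|\leq(\rho-j)w$, then $|D|\leq n^{5j}$.}
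\end{equation}
This suffices. The components of $G$ have empty boundary, and they have rank less than $\rho$ by Lemma~\ref{lem-rank}. No orbit meets two of them by Lemma~\ref{lem-fold}, so there are at most $n$ components. Hence $|A|\leq n^{5\rho+1}=n^{10h+6}$.

For $j=0$ there is nothing to prove. Assume (\ref{eq-size}) for some $j<\rho$. Let $D$ be connected, of rank less than $j+1$, and with $|\partial D|\leq(\rho-j-1)w$. Call a connected set \emph{heavy} if it has rank at least $j$. If $D$ is not heavy, the induction hypothesis applies, so assume that it is.

Apply Lemma~\ref{lem-forest} to $G[D]$. Every node $C$ of the resulting elimination tree satisfies $|\partial C|\leq(\rho-j)w$, where boundaries are taken in $G$. In particular, every node that is not heavy has at most $n^{5j}$ elements. We establish three bounds on this tree.

\smallskip\noindent\textbf{(i) Every branch has at most $n$ nodes.}
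The nodes on a branch are sets of different sizes, so their names lie in different orbits.

\smallskip\noindent\textbf{(ii) Every node has at most $n$ children.}
Let $\bar u=\bar sv_C$ be a name of the node $C$. The boundary of each child is contained in $\bar u$. If $d$ and $d'$ belong to different children, then $\bar ud$ and $\bar ud'$ lie in different orbits by Lemma~\ref{lem-fold}.

\smallskip\noindent\textbf{(iii) There are at most $n+1$ inclusion-minimal heavy nodes.}
Let these nodes be $X_0,\dots,X_\ell$. They are pairwise disjoint. Let $\bar s$ list $\partial D$, and let $\bar x_i$ be a name of $X_i$. The tuples $\bar s\bar x_0\bar x_i$ with $1\leq i\leq\ell$ have length at most $K$. Suppose that $\ell>n$. Then two of them lie in the same orbit. So there are distinct $X,Y\in\{X_1,\dots,X_\ell\}$ and an automorphism $\gamma$ such that
\[
\gamma\text{ fixes }\partial D\cup\partial X_0\text{ pointwise},\qquad
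\gamma(D)=D,\qquad\gamma(X_0)=X_0,\qquad\gamma(X)=Y.
\]
Let $\delta$ denote the distance from $X_0$ in $G[D]$. It is preserved by $\gamma$, so $\delta(X)=\delta(Y)$.

In $G[D]$, contract each of $X_0,X,Y$ to a vertex and apply Proposition~\ref{prop-graphs}(c). The first alternative would give three disjoint, pairwise adjacent heavy subsets of $D$, contrary to the bound on the rank of $D$. Hence there is a set $Z$ such that no component of $G[D]-Z$ contains two of $X_0,X,Y$, where $Z$ is one of these three sets or a single vertex outside them. We rule out each case.
\begin{itemize}
\item Suppose that $Z=X$. Then every path from $X_0$ to $Y$ in $G[D]$ passes through $X$, so $\delta(X)<\delta(Y)$, a contradiction. The case $Z=Y$ is symmetric.
\item Suppose that $Z=X_0$. Let $F$ be the component of $G[D]-X_0$ containing $X$. Then $\gamma(F)$ is the component containing $Y$, so it is disjoint from $F$. But $D$ is connected, so $F$ contains a vertex of $\partial X_0$, and $\gamma$ fixes this vertex.
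\item Suppose that $Z=\{z\}$ lies outside the three sets. In $G[D]$, the vertex $z$ lies on every path from $X_0$ to $X$, so $\gamma(z)$ lies on every path from $X_0$ to $Y$. So does $z$. The vertices of a shortest such path have different values of $\delta$, whereas $\delta(\gamma(z))=\delta(z)$. Therefore $\gamma(z)=z$. Let $F$ be the component of $G[D]-z$ containing $X$. Then $\gamma$ fixes $\partial F\subseteq\partial D\cup\{z\}$ pointwise, and $\gamma(F)\neq F$ because $\gamma(F)$ contains $Y$. This contradicts Lemma~\ref{lem-fold}.
\end{itemize}
This proves (iii).

By (i) and (iii), there are at most $n(n+1)$ heavy nodes. Every element of $D$ is either $v_C$ for a heavy node $C$, or belongs to a non-heavy child of a heavy node. With (ii) we obtain
\[
|D|\leq n(n+1)(1+n\cdot n^{5j})\leq n^{5(j+1)},
\]
which completes the induction.\qed
\end{proof}

\subsection{Definability results for \texorpdfstring{\Dr}{revised Datalog}}
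A formula cannot in general select a core inside its input, because automorphisms may exchange the possible choices. The orbits of the core are nevertheless available.

\begin{lemma}\label{lem-orbits}
Fix a vocabulary, $w$ and $K$. There is a $k$ such that, whenever the core $\B$ of a structure $\A$ has treewidth at most $w$, we have $|O_K(\B)|\leq|I_k(\A)|$, and $O_K(\B)$ can be computed from $I_k(\A)$ in polynomial time.
\end{lemma}
\begin{proof}
For tuples of the same length at most $K$, write $\bar a\preceq\bar b$ if $(\A,\bar a)\to_w(\A,\bar b)$. Let $\approx$ be the equivalence relation associated with this preorder. Equivalent tuples satisfy the same atomic formulas and have equivalent projections. Let $r$ be a retraction of $\A$ onto $\B$. Then $\bar a\preceq r(\bar a)$ for every $\bar a$. Tuples in the same orbit of $\B$ are equivalent, since we can compose $r$ with automorphisms of $\B$.

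Let $\bar b$ be a tuple of $\B$, and suppose that $\bar b\preceq\bar a$. Then $(\B,\bar b)\to_w(\A,\bar a)$. By Proposition~\ref{prop-game}, some homomorphism $f:\B\to\A$ maps $\bar b$ to $\bar a$. Now $r\circ f$ is an automorphism of $\B$, so $r(\bar a)$ lies in the orbit of $\bar b$. Consequently $\bar a\preceq r(\bar a)\preceq\bar b$.

This shows that the tuples of $\B$ are $\preceq$-maximal, and that two of them are equivalent only if they lie in the same orbit. Also, every maximal tuple $\bar a$ is equivalent to $r(\bar a)$. Hence the maximal $\approx$-classes, with their atomic types and projections, form a copy of $O_K(\B)$.

Let $k\geq2K+w+1$ be large enough for Lemma~\ref{lem-eval} to apply to the formulas defining $\preceq$. Tuples of length at most $K$ with the same $L^k_{\infty\omega}$-type are equivalent, since Duplicator can answer by Definition~\ref{def-class}(3). So every $\approx$-class is a union of types. To compare two types under $\preceq$, we evaluate the defining formula on any type $[\bar a\bar b]$ whose two halves project to them. The maximal classes can then be found in polynomial time.\qed
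\end{proof}

In part (a) of the next proposition, only the core is required to exclude a minor.

\begin{proposition}\label{prop-positive}
Let $H$ be a fixed graph.
\begin{description}
\item[(a)] If $H$ is a triangular cactus, then every problem in \PT{H} is definable on the structures whose cores have no $H$ minor.
\item[(b)] If $H$ is a forest, then every problem in \PT{V} is definable on the structures with no $H$ minor.
\item[(c)] If $H$ is a path, then every extension-closed problem is definable on the structures with no $H$ minor.
\end{description}
\end{proposition}
\begin{proof}
(a) Let $Q\in\PT{H}$. By Lemma~\ref{lem-rank}, the cores in question exclude some $\Delta_h$. So they have treewidth at most some $w\geq1$. Choose $K$ large enough for Proposition~\ref{prop-size} and for Proposition~\ref{prop-rebuild} with $m=w+1$. Then choose $k$ by Lemma~\ref{lem-orbits}.

Given $I_k(\A)$, we compute $O_K(\B)$ for the core $\B$ of $\A$. From it we compute a copy of $\B$ by Proposition~\ref{prop-rebuild}(b), and we decide whether $\B\in Q$. Since
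\[
|B|\leq|O_K(\B)|^{10h+6}\leq|I_k(\A)|^{10h+6},
\]
all of this takes time polynomial in $|I_k(\A)|$. There are homomorphisms in both directions between $\A$ and $\B$, so $\A\in Q$ iff $\B\in Q$. Now apply Proposition~\ref{prop-av}.

(b) Let $Q$ be a PTIME problem definable in $L^m_{\infty\omega}$. The structures in question have pathwidth at most some $w\geq1$. By Proposition~\ref{prop-rebuild}(a), for large $K$ we can compute from $I_K(\A)$ a structure $\A'\equiv_m\A$ in time polynomial in $|I_K(\A)|$. We have $\A\in Q$ iff $\A'\in Q$, and Proposition~\ref{prop-av} applies again.

(c) We use the well-quasi-ordering argument of~\cite{ding}. Depth-first search forests of the Gaifman graphs in question have bounded height, and every tuple of a relation lies on a branch. Label each element by the atomic type of the tuple leading from its root to it. By Higman's lemma and induction on the height, these finitely labelled forests are well-quasi-ordered under the injections that preserve roots, parents and labels. Such an injection is an embedding of the structures. So the problem has, up to isomorphism, only finitely many minimal members without an $H$ minor. An existential first-order sentence says that one of them embeds in the input.\qed
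\end{proof}

\subsection{Nondefinability results and the classification}
Let $\mathbf T_h$ be the perfect binary tree on the binary words of length at most $h$. It has the relation $E$ from parents to children, and unary relations $R$ for the root and $L$ for the leaves. Let $\mathbf D_h$ be the structure on the vertices of $\Delta_h$ with
\begin{align*}
E&=\{(a_x,b_x)\mid |x|\leq h\}\cup\{(b_x,a_{x0}),(b_x,a_{x1})\mid |x|<h\},& R&=\{a_\varepsilon\},\\
W&=\{(a_{x0},a_{x1}),(a_{x1},a_{x0})\mid |x|<h\},& L&=\{b_x\mid |x|=h\}.
\end{align*}
Its Gaifman graph is $\Delta_h$. While $\mathbf T_h$ retracts onto one of its branches, the relation $W$ prevents this in $\mathbf D_h$ and preserves all the symmetries. For $\mathbf T_h$, the next lemma is due to Lindell~\cite{lindell}.

\begin{lemma}\label{lem-lindell}
For every $\mathrm{LFP}$ sentence $\varphi$, both $\mathbf T_h\models\varphi$ and $\mathbf D_h\models\varphi$ can be decided in time polynomial in $h$.
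\end{lemma}
\begin{proof}
Two tuples of $\mathbf T_h$ lie in the same orbit iff they agree on the lengths of their words and of the longest common prefixes of pairs of words~\cite{lindell}. Every orbit of $j$-tuples has a representative whose $i$-th word contains fewer than $i$ ones. To obtain it, make the first word all zeros. After that, whenever a word leaves the prefixes of the earlier words, apply an automorphism that makes its subsequent letters zeros. So, for fixed $k$, we can compute $O_k(\mathbf T_h)$ in time polynomial in $h$.

The automorphisms of $\mathbf T_h$ also act on $\mathbf D_h$. An orbit of this action is given by an orbit of $\mathbf T_h$ and a letter $a$ or $b$ for each entry. Its characteristic structure is therefore also computable in time polynomial in $h$. Now apply Lemma~\ref{lem-eval}.\qed
\end{proof}

We combine this lemma with the time hierarchy theorem, as in~\cite{lindell,feng}. To obtain closed problems, we accept every structure in which the intended shape has collapsed. A similar device is used for paths in~\cite{dk}.

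\begin{proposition}\label{prop-negative}
There are problems $Q_1,Q_2,Q_3$, each with two unary and at most two binary relations, such that
\begin{description}
\item[(a)] $Q_1\in\PT{H}$ is not definable on the triangle trees;
\item[(b)] $Q_2\in\PT{V}\cap\PT{E}$ is not definable on the perfect binary trees;
\item[(c)] $Q_3\in\PT{E}$ is not definable on the subgraphs of paths.
\end{description}
\end{proposition}
\begin{proof}
Fix a set $S\subseteq\mathbb N$ such that $h\in S$ is decidable in time $2^{O(h)}$ but not in time polynomial in $h$. It exists by the time hierarchy theorem, applied to binary representations. Below, reachability refers to directed $E$-walks of length at least zero.

(a) Call $\B$ \emph{collapsed} if there is a pair $(u,v)\in W$ such that some element is reachable from both $u$ and $v$. Let $\B\in Q_1$ iff $\B$ is collapsed or there is a homomorphism from $\mathbf D_h$ to $\B$ for some $h\in S$. Both conditions are preserved under homomorphisms.

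Being collapsed is decidable in polynomial time. If $\B$ is not collapsed, every homomorphism from $\mathbf D_h$ to $\B$ is injective on the leaves, since two distinct leaves descend from the two ends of a $W$-edge. So we only need to consider those $h$ with $2^h\leq|B|$. For each of them, we can decide $h\in S$ in time polynomial in $|B|$. The same holds for the existence of a homomorphism, because $\mathbf D_h$ has size $O(|B|)$ and treewidth at most two. Thus $Q_1\in\PT{H}$.

The structure $\mathbf D_g$ is not collapsed, and all its $E$-walks from $R$ to $L$ have length $2g+1$. A homomorphism from $\mathbf D_h$ to $\mathbf D_g$ therefore exists iff $h=g$. So $\mathbf D_g\in Q_1$ iff $g\in S$. By Lemma~\ref{lem-lindell}, a definition of $Q_1$ on these structures would contradict the choice of $S$.

(b) Now call $\B$ collapsed if some element has two distinct $E$-successors from which a common element is reachable. Let $\varphi_0(x)$ be $Lx$, and let $\varphi_{i+1}(x)$ say that $x$ has two distinct $E$-successors satisfying $\varphi_i$. Let $\B\in Q_2$ iff $\B$ is collapsed or an element of $R$ satisfies $\varphi_h$ for some $h\in S$. This problem is closed under extensions. It belongs to $L^\omega_{\infty\omega}$, since reachability and all the $\varphi_h$ can be written with three variables.

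If $\B$ is not collapsed, induction on $h$ shows that an element satisfying $\varphi_h$ reaches at least $2^h$ elements. It follows as in (a) that $Q_2$ is in PTIME. Finally, $\mathbf T_g\in Q_2$ iff $g\in S$, and Lemma~\ref{lem-lindell} applies.

(c) Let $\B\in Q_3$ iff there is an $E$-walk from $R$ to $L$ with at most $|B|/2$ vertices. This problem is in \PT{E}. Take a directed path on $m+1$ vertices, and mark its first vertex by $R$ and its last by $L$. Add either $m$ or $m+1$ isolated elements. The two resulting structures are $\equiv_m$-equivalent, and only the second is in $Q_3$.\qed
\end{proof}

\begin{theorem}\label{thm-main}
Let $\mathcal C$ be a class of graphs closed under topological minors, and let problems range over all finite relational vocabularies.
\begin{description}
\item[(a)] \Dr\ defines every problem in \PT{H} on $\mathcal C$ iff $\mathcal C$ excludes some triangular cactus as a minor.
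\item[(b)] \Dr\ defines every problem in \PT{V} on $\mathcal C$ iff $\mathcal C$ excludes some forest as a minor. The same holds for $\PT{V}\cap\PT{E}$.
\item[(c)] \Dr\ defines every problem in \PT{E} on $\mathcal C$ iff $\mathcal C$ excludes some path as a minor.
\end{description}
\end{theorem}
\begin{proof}
The conditions are sufficient by Proposition~\ref{prop-positive}. For (a), note that the Gaifman graph of the core of $\A$ is a subgraph of $G(\A)$.

Suppose that $\mathcal C$ excludes no triangular cactus. Then every $\Delta_h$ is a minor of a member of $\mathcal C$. By Proposition~\ref{prop-graphs}(b) it is a topological minor of that member, and so it belongs to $\mathcal C$. Hence $Q_1$ is not definable on $\mathcal C$. In the same way, $\mathcal C$ contains all perfect binary trees if it excludes no forest, and all subgraphs of paths if it excludes no path. Then $Q_2$ or $Q_3$, respectively, is not definable on $\mathcal C$.\qed
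\end{proof}

The class of $H$-minor-free graphs excludes $H'$ iff $H$ is a minor of $H'$. Triangular cacti and forests are closed under minors, and the minors of paths are the disjoint unions of paths. This gives the following special case.

\begin{corollary}
On the finite relational structures with $H$-minor-free Gaifman graphs, \Dr\ (equivalently, $\mathrm{LFP}$) defines all of \PT{H} iff $H$ has no cycle of length at least four, all of \PT{V} iff $H$ is a forest, and all of \PT{E} iff $H$ is a disjoint union of paths.
\end{corollary}

\section{Conclusion}\label{sec-concl}
We have determined the classes closed under topological minors on which \Dr\ defines all homomorphism-closed, all finite-variable, or all extension-closed PTIME problems. In the first two cases, the method of Lindell and Feng accounts for every failure. Either the class contains a family of structures that are exponentially larger than their characteristic structures and cannot be replaced by small equivalent ones, or a small equivalent structure can always be rebuilt from the types. The family consists of the perfect binary trees for finite-variable problems, and of the triangle trees for homomorphism-closed problems.

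Two restrictions suggest further work. Our lower bounds use directed edges and unary relations, and we do not know the dividing line for homomorphism-closed problems of plain undirected graphs. Our upper bounds use small separators in the structure or in its core. It would be interesting to know whether \Dr\ also defines all of \PT{V} on every class of bounded linear clique-width.

\end{document}
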